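\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{model}{Model}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MDD}{\mathrm{MDD}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\toP}{\overset{\mathcal{P}}{\longrightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}

\title{A Short Proof of the Corrected Limit Law for Martingale Difference Divergence with Covariates through Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One can check whether a regression of $Y$ on $Z$ has omitted a variable $X$ by computing the martingale difference divergence of its residuals given $(X,Z)$.
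The main theorem of \citet{jym} asserts that this statistic has the same null limit as its counterpart computed from the true errors, and that it diverges under the alternative.
We show that the first assertion is false, already for three independent random signs, so the theorem cannot be proved as printed.
We prove the correct null limit, along with the divergence and consistency statements unchanged, under weaker assumptions than the original ones.
The proof pairs the residuals with an independent Brownian motion and evaluates one expectation in two orders.
It needs only the one-dimensional central limit theorem, and no V-statistic expansion, spectral decomposition or tightness estimate.
\end{abstract}

\section{INTRODUCTION}\label{intro}

Deciding whether a variable helps to predict the mean of a response is a basic step in building a regression model.
For random vectors $X\in\R^p$, $Y\in\R^q$ and $Z\in\R^r$, the hypothesis is $\E(Y|X,Z)=\E(Y|Z)$.
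Assume throughout that $\E(Y|Z)=BZ$, and put $V=Y-BZ$ and $U=(X,Z)$. The problem becomes
\begin{equation*}
H_0:\ \E(V|U)=0\ \ a.s.,\qquad H_A:\ \text{otherwise}.
\end{equation*}
\citet{sz14} introduced martingale difference divergence (MDD) to measure departures from such a hypothesis.
\citet{jym}, hereafter JYM, applied it to the ordinary least squares (OLS) residuals $\widehat V_i=Y_i-\widehat BZ_i$.
Their Theorem 1 and their main result, Theorem 2, make three claims.
\begin{itemize}
\item[(a)] $\MDD_n(\widehat V|U)\to\MDD(V|U)$ in probability.
\item[(b)] Under $H_0$, $n\MDD_n^2(\widehat V|U)$ has the same limit law as $n\MDD_n^2(V|U)$, namely that of the squared norm of a Gaussian process.
\item[(c)] Under $H_A$, $n\MDD_n^2(\widehat V|U)\to\infty$ in probability.
\end{itemize}

Estimated parameters are well known to alter the limits of statistics of this kind.
\citet{bp97} and \citet{stute} accounted for this effect in tests based on residual processes, and \citet{suzheng} developed a specification test based on MDD.
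The closest result is that of \citet[Theorem 3.1 and Proposition 3.2]{lz26}.
They obtained the null limit of a U-centered residual MDD, including the estimation effect, for a scalar response, bounded regressors, $\E|U|^4<\infty$, and errors independent of $U$.
Thus neither the existence nor the form of the correction to (b) is new here.

Two methods of proof are in common use.
The first expands the statistic into U- or V-statistics, controls the remainders, and invokes the spectral limit theorem for degenerate kernels.
The second, which is shorter, writes the statistic as a squared norm and proves weak convergence in a Hilbert space; see \citet{lyons} for the embedding, and \citet{lz26} and \citet{esc26} for recent uses of this approach.
It requires tightness, either proved directly or imported with the Hilbert space central limit theorem.
\citet{fr22} reduced this method to three hypotheses: asymptotic normality for each fixed test function, a trace condition, and a uniform bound on the tails of a basis expansion.

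In this paper, we prove (a) and (c), disprove (b), and determine the null behavior for every distribution that JYM allow.
The simplification is that the limit for each fixed test function suffices, once the test functions include Brownian paths.
The remaining step is dominated convergence for an integrand bounded by one.
Representing distances through Brownian motion is due to \citet{sr09} in the setting of distance covariance, and \citet{esc24} built model checks from Gaussian test functions.
Writing $e^{-t^2T/2}$ as a normal characteristic function and exchanging expectations is also classical; it underlies the probabilistic proof of Schoenberg's theorem in \citet{kh05}.
Our contribution is to combine these devices into a proof of the limit law.

Section \ref{mdd} recalls MDD and its Brownian representation.
Section \ref{method} derives the limit theorems from two lemmas, whose proofs are in Appendices \ref{pf1} and \ref{pf2}.
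Section \ref{counter} gives the counterexamples, and Section \ref{con} concludes.

We use the following notation.
The sample $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, is i.i.d., a bar denotes a sample mean, and $d=p+r$.
The law of $(V,U)$ is $P$, and points of $\R^d$ are written $u=(x,z)$.
The Euclidean norm is $|\cdot|$, the imaginary unit is $\ii$, and $e^{-\infty}=0$.
Finally, $N_1,N_2,\dots$ are independent standard normal variables.

\section{MARTINGALE DIFFERENCE DIVERGENCE}\label{mdd}

Let $w(s)=(c_d|s|^{1+d})^{-1}$ with $c_d=\pi^{(1+d)/2}/\Gamma((1+d)/2)$,\footnote{JYM print the reciprocal of this weight, which is a misprint.} and let $\|\eta\|_w^2=\int_{\R^d}|\eta(s)|^2w(s)\,ds$.
The population divergence is
\begin{equation*}
\MDD^2(V|U)=\big\|\E[(V-\E V)e^{\ii\langle s,U\rangle}]\big\|_w^2 .
\end{equation*}
By continuity and uniqueness of Fourier transforms, it vanishes exactly when $\E(V|U)=\E V$ a.s.

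The sample version is $\MDD_n^2(V|U)=n^{-2}\sum_{i,j}A_{ij}D_{ij}$, where $A$ and $D$ are obtained from $|U_i-U_j|$ and $\frac12|V_i-V_j|^2$ by subtracting row and column means and adding the grand mean.
Expanding the square gives $D_{ij}=-(V_i-\bar V)^T(V_j-\bar V)$.
The rows and columns of $D$ sum to zero, so
\begin{equation}\label{emp}
\MDD_n^2(V|U)=-\frac1{n^2}\sum_{i,j}|U_i-U_j|\,(V_i-\bar V)^T(V_j-\bar V).
\end{equation}

Lemma 1 of \citet{srb07} states that $\int(1-\cos\langle s,u\rangle)w(s)\,ds=|u|$. Since $w$ is even, it follows that
\begin{equation}\label{kernel}
k(u,u'):=|u|+|u'|-|u-u'|=\int(e^{\ii\langle s,u\rangle}-1)(e^{-\ii\langle s,u'\rangle}-1)\,w(s)\,ds.
\end{equation}
L\'evy's Brownian motion on $\R^d$ is the centered Gaussian process with continuous paths and covariance $k$ \citep[see][]{sr09}.
Let $W=(W_1,\dots,W_q)^T$ consist of independent copies of it, independent of the data.

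\begin{lemma}\label{brown}
Let $\mu$ be a finite $\R^q$-valued measure on $\R^d$ with total mass zero and $\int|u|^{1/2}\,d|\mu|<\infty$, and let $\widehat\mu(s)=\int e^{\ii\langle s,u\rangle}d\mu(u)$.
Then $\int W^Td\mu$ is centered normal with variance
\begin{equation*}
\sum_{\ell=1}^q\iint k\,d\mu_\ell\,d\mu_\ell=\|\widehat\mu\|_w^2 .
\end{equation*}
\end{lemma}

For a fixed sample and $\mu=n^{-1}\sum_i(V_i-\bar V)\delta_{U_i}$, this variance is $\MDD_n^2(V|U)$ by (\ref{emp}).
For $\mu(\cdot)=\E[(V-\E V)\mathbf 1\{U\in\cdot\}]$, which is admissible when $\E(|V|^2+|U|)<\infty$, it is $\MDD^2(V|U)$.

\section{METHODOLOGY}\label{method}

Recall that $\E(V|Z)=0$ under both hypotheses, so $\E V=0$ and $\E(VZ^T)=0$.
We allow any estimator $\widehat B$ that meets the relevant conditions below.

\begin{condition}\label{c1}
$\E(|X|+|Z|^2+|V|^2)<\infty$.
\end{condition}
\begin{condition}\label{c2}
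$\widehat B-B=o_p(1)$.
\end{condition}
\begin{condition}\label{c3}
$\E(|V|^2|Z|^2)<\infty$, and for a fixed symmetric matrix $J$,
\begin{equation*}
\sqrt n(\widehat B-B)=\frac1{\sqrt n}\sum_iV_iZ_i^TJ+o_p(1).
\end{equation*}
\end{condition}

\begin{remark}
The assumptions of JYM imply Conditions \ref{c1}--\ref{c3} for OLS, with $J=\Sigma^{-1}$ and $\Sigma=\E(ZZ^T)$; see Appendix \ref{pfcond}.
The statistic computed from the true errors is the case $\widehat B=B$, $J=0$, so its limit is proved here as well.
\end{remark}

Fix a continuous function $f:\R^d\to\R^q$ with $\E|f(U)|^2<\infty$, and consider the real number
\begin{equation*}
C_n(f)=\frac1n\sum_i\big(\widehat V_i-\overline{\widehat V}\big)^Tf(U_i).
\end{equation*}
To describe its limit, put $f_0=f-\E f(U)$ and
\begin{equation*}
R_Jf(u)=f_0(u)-\E[f_0(U)Z^T]\,Jz,\qquad
\sigma_J^2(f)=\int\big(v^TR_Jf(u)\big)^2\,dP(v,u)\in[0,\infty].
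\end{equation*}
For OLS, $R_Jf(U)$ is the population residual of $f_0(U)$ regressed on $Z$.
When $f$ is a path of $W$, these expectations are taken with the path held fixed.

\begin{lemma}\label{fixed}
(i) Under Conditions \ref{c1} and \ref{c2}, $C_n(f)\toP C(f):=\int v^Tf(u)\,dP(v,u)$.

(ii) Under Conditions \ref{c1} and \ref{c3} and $H_0$, $\E\, e^{\ii t\sqrt nC_n(f)}\to e^{-t^2\sigma_J^2(f)/2}$ for every $t>0$.
\end{lemma}

Lemma \ref{fixed} is the ordinary law of large numbers and central limit theorem for a sample covariance. Both theorems follow by averaging it over $f=W$.

\begin{theorem}[Consistency]\label{thm1}
Under Conditions \ref{c1} and \ref{c2},
\begin{equation*}
\MDD_n(\widehat V|U)\toP\MDD(V|U).
\end{equation*}
\end{theorem}

\begin{theorem}[Weak convergence]\label{thm2}
Under Conditions \ref{c1} and \ref{c3} and $H_0$,
\begin{equation*}
n\MDD_n^2(\widehat V|U)\toD Q_J:=\sigma_J^2(W)\quad\text{in }[0,\infty],
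\end{equation*}
and $Q_J<\infty$ a.s.\ if $\E(|V|^2|X|)<\infty$.
Under Conditions \ref{c1} and \ref{c2} and $H_A$,
\begin{equation*}
n\MDD_n^2(\widehat V|U)\toP\infty .
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Write $T_n=\MDD_n^2(\widehat V|U)$.
Given the data, $C_n(W)$ is $\mathcal N(0,T_n)$ by Lemma \ref{brown}.
Conditioning once on the data and once on $W$ therefore gives
\begin{equation}\label{key}
\E\,e^{-t^2T_n/2}=\E\,e^{\ii tC_n(W)}=\E\big[\E\big(e^{\ii tC_n(W)}\,\big|\,W\big)\big],\qquad t>0.
\end{equation}
Since $\E|W(U)|^2=2q\E|U|<\infty$, Lemma \ref{fixed} applies to almost every path of $W$.
The inner expectation in (\ref{key}) has modulus at most one, so we may take limits under the outer one.
Part (i) of that lemma, followed by Lemma \ref{brown}, gives
\begin{equation*}
\E\,e^{-t^2T_n/2}\to\E\,e^{\ii tC(W)}=e^{-t^2\MDD^2(V|U)/2}.
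\end{equation*}
Under $H_0$, part (ii), with $t\sqrt n$ in place of $t$ in (\ref{key}), gives
\begin{equation*}
\E\,e^{-t^2nT_n/2}\to\E\,e^{-t^2Q_J/2}.
\end{equation*}
Taking $t^2=2,4,6,\dots$ shows that all moments of the $[0,1]$-valued variables $e^{-T_n}$ and $e^{-nT_n}$ converge to those of $e^{-\MDD^2(V|U)}$ and $e^{-Q_J}$, respectively.
By the Weierstrass approximation theorem, $T_n\toP\MDD^2(V|U)$ and, under $H_0$, $nT_n\toD Q_J$.
Under $H_A$ we have $\MDD^2(V|U)>0$, and hence $nT_n\toP\infty$.

Finally, suppose that $\E(|V|^2|X|)<\infty$ in addition to Conditions \ref{c1} and \ref{c3}.
Then $\int|v|^2|W(u)|^2dP$ has finite mean $2q\E(|V|^2|U|)$.
Also $R_JW-W$ is an affine function of $z$, and $\E[|V|^2(1+|Z|^2)]<\infty$. Thus $Q_J<\infty$ a.s.
\end{proof}

The convergence proof is now complete.
The next result, proved in Appendix \ref{pf3}, concerns only the limit variable.
It rewrites $Q_J$ in the form used by JYM and shows that the moment condition for finiteness is necessary.
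Let $\mathcal H$ be $L^2(w;\mathbb C^q)$, regarded as a real Hilbert space.

\begin{theorem}[Form of the limit]\label{thm3}
Assume Conditions \ref{c1} and \ref{c3} and $H_0$.
If $\E(|V|^2|X|)<\infty$, then $Q_J$ has the law of $\|\zeta_J\|_w^2$, where $\zeta_J$ is the centered Gaussian element of $\mathcal H$ with the same covariance operator as
\begin{equation}\label{xi}
\xi_{V,U}(s)=V\Big\{e^{\ii\langle s,U\rangle}-\E\,e^{\ii\langle s,U\rangle}-\E\big[e^{\ii\langle s,U\rangle}(Z-\E Z)^T\big]JZ\Big\}.
\end{equation}
If $\E(|V|^2|X|)=\infty$, then $Q_J=\infty$ a.s.
\end{theorem}

The process in claim (b) is $\zeta_0$, whereas OLS produces $\zeta_{\Sigma^{-1}}$.
The last term in (\ref{xi}) is the missing estimation effect.
Claim (b) does hold if $\E(|V|^2|X|)<\infty$ and the rate $\widehat B-B=O_p(n^{-1/2})$ assumed by JYM is strengthened to $o_p(n^{-1/2})$, because then $J=0$.

\section{COUNTEREXAMPLES}\label{counter}

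In this section $\widehat B$ is the OLS estimator and $H_0$ holds.
The assumptions of JYM are listed in Appendix \ref{pfcond}.
The first example does not rely on Section \ref{method}.

\begin{model}[Random signs]\label{m1}
$X$, $Z$ and $V$ are independent and uniform on $\{-1,1\}$, and $Y=Z+V$.
\end{model}

All variables are bounded and $\widehat B-B=n^{-1}\sum_iV_iZ_i=O_p(n^{-1/2})$, so the assumptions of JYM hold.
Put $a=1/\sqrt2$. Checking the four values of $(xx',zz')$ shows that, on $\{-1,1\}^2$,
\begin{equation*}
|u-u'|=1+a-a\,xx'-a\,zz'-(1-a)\,xx'zz'.
\end{equation*}
For $h\in\{X,Z,XZ\}$, let $S_h=n^{-1/2}\sum_i(V_i-\bar V)h_i=n^{-1/2}\sum_iV_ih_i+o_p(1)$.
The variables $VX$, $VZ$ and $VXZ$ are centered and orthonormal, so (\ref{emp}) gives
\begin{equation*}
n\MDD_n^2(V|U)=aS_X^2+aS_Z^2+(1-a)S_{XZ}^2\toD aN_1^2+aN_2^2+(1-a)N_3^2 .
\end{equation*}
Replacing $V$ by $\widehat V$ subtracts from $S_h$ the product of $\sqrt n(\widehat B-B)=S_Z+o_p(1)$ and the sample covariance of $Z$ and $h$.
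That covariance tends to $1$ for $h=Z$ and to $0$ for the other two choices. Hence
\begin{equation*}
n\MDD_n^2(\widehat V|U)=aS_X^2+(1-a)S_{XZ}^2+o_p(1)\toD aN_1^2+(1-a)N_3^2 .
\end{equation*}
The two limits have means $1+1/\sqrt2$ and $1$, which disproves (b).

The difference of the two statistics tends in law to $-aN_2^2$.
This also disproves Lemma 1 of JYM, according to which it is $O_p(n^{-1/2})$.
Their proof claims that a certain matrix $M$ is $O_p(1)$, after replacing products of the distances $|U_i-U_j|$ by their expectations as if they were independent of the $Z_i$.
But $Z$ is part of $U$. In fact $\tr M=2n\MDD_n^2(Z|U)$, which has order $n$ whenever $Z$ is not constant.

\begin{model}[Homoskedastic errors]\label{m2}
Condition \ref{c1} holds, $\Sigma$ is invertible, $Z$ is not constant, and $\E(|V|^2|U)=\tau$ for a constant $\tau>0$.
\end{model}

Claim (b) fails for every such distribution.
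The coordinates of $R_JW$ are centered and i.i.d., so $\E Q_J=\tau\,\E\int(R_JW_1)^2dP$.
In particular $\E Q_0=\tau\E|U_1-U_2|<\infty$.
For a scalar function $f$, the Pythagorean theorem gives
\begin{equation*}
\int(R_0f)^2dP-\int(R_{\Sigma^{-1}}f)^2dP=\big|\mathrm{Cov}\big(\Sigma^{-1/2}Z,f(U)\big)\big|^2 .
\end{equation*}
Set $f=W_1$ and apply Lemma \ref{brown} to each coordinate of $\Sigma^{-1/2}Z$. We obtain
\begin{equation*}
\E Q_0-\E Q_{\Sigma^{-1}}=\tau\,\MDD^2(\Sigma^{-1/2}Z\,|\,U),
\end{equation*}
which is positive because $\E(Z|U)=Z$ is not constant.

Model \ref{m2} includes the linear null model simulated by JYM.
This does not conflict with the accurate sizes they report.
In their null simulations $X$ is independent of $(Y,Z)$, so permuting $X$ preserves the law of the sample, whatever the limit of the statistic may be.

\begin{model}[Heavy tails]\label{m3}
$X$, $Z$ and $\epsilon$ are independent, $Z$ and $\epsilon$ are uniform on $\{-1,1\}$, $\E X^2<\infty$, $\E|X|^3=\infty$, and $Y=Z+\epsilon X$.
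\end{model}

Here $V=\epsilon X$ has finite variance and $Z$ is bounded, so the assumptions of JYM hold again.
However, $\E(V^2|X|)=\infty$.
By Theorems \ref{thm2} and \ref{thm3}, both $n\MDD_n^2(\widehat V|U)$ and $n\MDD_n^2(V|U)$ tend to infinity in probability under $H_0$.
A limit theorem under those assumptions must therefore allow the value $\infty$.

\section{CONCLUSION}\label{con}

Identity (\ref{key}) reduces the asymptotics of the residual MDD to those of one sample covariance. It settles the claims of JYM as follows.

(1) Consistency and divergence under the alternative hold as claimed, for every consistent estimator of $B$.

(2) The claimed null limit is incorrect. For OLS, the limit is $\|\zeta_{\Sigma^{-1}}\|_w^2$ when $\E(|V|^2|X|)<\infty$, and the statistic diverges otherwise.

These results are for fixed dimensions. They do not establish the validity of the permutation test when $X$ and $(Y,Z)$ are dependent. For a wild bootstrap that accounts for the estimation effect, see \citet{lz26}.

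\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{brown}}\label{pf1}

\begin{proof}
Since $\E W_\ell(u)^2=2|u|$, Minkowski's inequality shows that $\int W^Td\mu$ exists a.s.\ and is square integrable.
By Fubini's theorem, it is orthogonal to every square integrable variable that is orthogonal to all $W_\ell(u)$.
It therefore lies in their closed linear span, and is centered normal.
By Fubini's theorem again, its variance is $\sum_\ell\iint k\,d\mu_\ell\,d\mu_\ell$.
Now insert (\ref{kernel}) and use $\int(e^{\ii\langle s,u\rangle}-1)\,d\mu=\widehat\mu(s)$ to obtain $\|\widehat\mu\|_w^2$.
This last exchange is valid because, by the Cauchy--Schwarz inequality, the absolute value of the integrand in (\ref{kernel}) has integral at most $2|u|^{1/2}|u'|^{1/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{fixed}}\label{pf2}

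\begin{proof}
Substituting $\widehat V_i=V_i-(\widehat B-B)Z_i$ gives
\begin{equation}\label{split}
C_n(f)=\frac1n\sum_iV_i^Tf_0(U_i)-\bar V^T\bar f_0-\tr\big[(\widehat B-B)^TF_n\big],
\end{equation}
where $\bar f_0=n^{-1}\sum_if_0(U_i)$ and $F_n=n^{-1}\sum_i(f_0(U_i)-\bar f_0)Z_i^T$.
The variables $V$, $Z$ and $f(U)$ are square integrable.
By the law of large numbers, the first term tends to $C(f)$, $\bar V$ and $\bar f_0$ tend to $0$, and $F_n\to F:=\E[f_0(U)Z^T]$.
This proves (i).

For (ii), multiply (\ref{split}) by $\sqrt n$.
Both $\sqrt n\,\bar V$ and $n^{-1/2}\sum_iV_iZ_i^T$ are $O_p(1)$ by Chebyshev's inequality, and $\tr(JZ_iV_i^TF)=V_i^TFJZ_i$.
Condition \ref{c3} thus gives
\begin{equation*}
\sqrt n\,C_n(f)=\frac1{\sqrt n}\sum_i\eta_i+o_p(1),\qquad\eta_i=V_i^TR_Jf(U_i).
\end{equation*}
The $o_p(1)$ term changes the characteristic function by $o(1)$.
The $\eta_i$ are i.i.d.\ and integrable, with mean zero under $H_0$ and variance $\sigma^2=\sigma_J^2(f)$.
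It remains to note that, for any centered i.i.d.\ sequence with variance $\sigma^2\in[0,\infty]$,
\begin{equation}\label{clt}
\E\exp\Big(\frac{\ii t}{\sqrt n}\sum_i\eta_i\Big)\to e^{-t^2\sigma^2/2},\qquad t>0.
\end{equation}
For $\sigma^2<\infty$ this is the central limit theorem.
For $\sigma^2=\infty$, the squared modulus of the left side is $(1-b_n)^n\le e^{-nb_n}$, where $b_n=\E[1-\cos(t(\eta_1-\eta_2)/\sqrt n)]$, and $nb_n\to\infty$ by Fatou's lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}

\begin{proof}
Let $P_U$ be the law of $U$, and let $\nu_z(du')=[1+(z'-\E Z)^TJz]\,P_U(du')$, a signed measure of total mass one.
Then $G(v,u):=v^TR_JW(u)$ is the integral of $W^T$ against $v(\delta_u-\nu_z)$.
The Fourier transform of this measure is $\xi_{v,u}$ from (\ref{xi}).
By Lemma \ref{brown} and polarization, $G$ is a centered Gaussian process with covariance $\langle\xi_{v,u},\xi_{v',u'}\rangle_{\mathcal H}$.

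By (\ref{kernel}), $\|e^{\ii\langle\cdot,u\rangle}-1\|_w=\sqrt{2|u|}$, and so $\|\widehat\nu_z-1\|_w\le\int\sqrt{2|u'|}\,d|\nu_z|\le c(1+|z|)$ for a constant $c$. Therefore
\begin{equation*}
\Big|\,\|\xi_{v,u}\|_w-|v|\sqrt{2|u|}\,\Big|\le c\,|v|(1+|z|).
\end{equation*}
In view of Conditions \ref{c1} and \ref{c3}, $\int\|\xi\|_w^2\,dP<\infty$ exactly when $\E(|V|^2|X|)<\infty$.

Let $P'$ be the restriction of $P$ to a Borel set on which $\|\xi\|_w^2$ is integrable.
The operator $K:\mathcal H\to L^2(P')$ given by $Kh=\langle\xi,h\rangle_{\mathcal H}$ is Hilbert--Schmidt, and $G$ is a centered Gaussian element of $L^2(P')$ with covariance operator $KK^*$.
By the Karhunen--Lo\`eve expansion, the squared norm of a centered Gaussian element has the law of $\sum_j\lambda_jN_j^2$, where the $\lambda_j$ are the eigenvalues of its covariance operator.
Here $\sum_j\lambda_j=\int\|\xi\|_w^2\,dP'$.

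If $\E(|V|^2|X|)<\infty$, take $P'=P$.
Under $H_0$, $\xi_{V,U}$ is centered, so $\zeta_J$ has covariance operator $K^*K$.
This has the same nonzero eigenvalues as $KK^*$, with multiplicities. Hence $Q_J=\int G^2dP$ and $\|\zeta_J\|_w^2$ have the same law.

Otherwise, restrict $P$ to $\{|v|+|u|\le m\}$. Then
\begin{equation*}
\E\,e^{-Q_J/2}\le\prod_j(1+\lambda_j)^{-1/2}\le\Big(1+\int\|\xi\|_w^2\,dP'\Big)^{-1/2},
\end{equation*}
and the right side tends to zero as $m\to\infty$. Thus $Q_J=\infty$ a.s.
\end{proof}

\subsection{The Assumptions of JYM Imply Conditions \ref{c1}--\ref{c3}}\label{pfcond}

JYM use OLS with a design of full column rank, which requires $\Sigma$ to be invertible.
Apart from the positivity of certain constants, which holds when $U$ is not constant, their four conditions say that
\begin{equation*}
\E|U_1-U_2|^2,\qquad\E|Z_1-Z_2|^4,\qquad\E\big(|Z_1-Z_2|^2|V_1-V_2|^2\big)
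\end{equation*}
are finite and that $\widehat B-B=O_p(n^{-1/2})$.
The first gives $\E|U|^2<\infty$. We claim that also $\E[(1+|Z|^2)|V|^2]<\infty$.

Suppose that $Z$ is not constant.
Fubini's theorem gives points $(z_1,v_1)$ and $(z_2,v_2)$ with $z_1\ne z_2$ and $\E(|Z-z_j|^2|V-v_j|^2)<\infty$ for $j=1,2$.
Since $\E|Z|^2<\infty$, we also have $\E(|Z-z_j|^2|V|^2)<\infty$.
The claim follows because $|z-z_1|^2+|z-z_2|^2$ is at least a positive multiple of $1+|z|^2$.

If $Z$ is a constant $z$, then $r=1$, $z\neq0$ and $\widehat B-B=\bar V/z$.
Hence $\sqrt n\,\bar V=O_p(1)$, so the characteristic functions of its coordinates stay away from zero at some $t>0$.
By (\ref{clt}), $\E|V|^2<\infty$, and the claim follows in this case too.

This gives the moment requirements. Finally, with probability tending to one,
\begin{equation*}
\sqrt n(\widehat B-B)=\Big(\frac1{\sqrt n}\sum_iV_iZ_i^T\Big)\Big(\frac1n\sum_iZ_iZ_i^T\Big)^{-1}.
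\end{equation*}
The first factor is $O_p(1)$ and the second tends to $\Sigma^{-1}$. This gives Conditions \ref{c2} and \ref{c3} with $J=\Sigma^{-1}$.

\renewcommand{\refname}{\normalsize References}
\end{document}
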